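# Local Equilibria of Arbitrary Games on Sparse Random Graphs: A Martingale Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field games replace a large game by a limiting problem whose solution tells every agent what to do. On sparse networks, such reductions rely on a dense core that shields low degree agents from each other, or on structural assumptions such as contraction. We show that on sparse random graphs no assumption on the game is needed. For every finite stochastic game and all $\varepsilon,p>0$, one rule of bounded radius, independent of the population size, produces an $(\varepsilon,p)$-equilibrium. The result covers Erdős–Rényi graphs of any constant average degree, block models, Chung–Lu power law graphs, and graphexes with a percolating periphery such as $(1+\alpha+\beta)^{-1-1/\sigma}$. It follows from a local version of Brouwer's theorem: every continuous local fixed point equation on a Poisson tree has approximate solutions that are factors of i.i.d.

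## 1 Introduction

Most agents in real networks have few neighbors. Fabian, Cui and Koeppl (2024) introduced graphex mean field games for this setting. Their hybrid method solves a mean field game in a highly connected core and lets the periphery respond to it. The method presupposes that the neighbors of a low degree agent lie in the core. This fails for the usual random graphs of bounded average degree, and also for some power law graphexes (Section 5). There, low degree agents form a giant component in which best responses depend on each other over arbitrarily long distances.

It is then unclear whether a limiting system can prescribe equilibrium play at all. Lacker and Soret (2022) solve a linear-quadratic model. Neuman and Tuschmann (2026a) obtain local approximate equilibria under a contraction condition, and Neuman and Tuschmann (2026b) study potential games. Beyond such classes there are three reasons for doubt:

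- The space of local rules is not compact, and measurable $\varepsilon$-equilibria fail to exist in some Bayesian games (Simon and Tomkowicz, 2018).
- Some solvable problems on sparse random graphs defeat all local algorithms (Gamarnik and Sudan, 2017).
- Babichenko, Papadimitriou and Rubinstein (2016) conjectured that $(\varepsilon,p)$-equilibria of bounded degree graphical games are PPAD-hard to find. A proof was recently announced (OpenAI, 2026).

We show that none of these obstacles arises for equilibria on Poisson trees. Our contributions are the following.

1. We prove that every continuous local fixed point equation on a Poisson tree has local approximate solutions.
2. We deduce that every game of the kind studied by Fabian et al. (2024) has local $(\varepsilon,p)$-equilibria on all graphs converging to such a tree. No Lipschitz, monotonicity, weak interaction or large degree assumption is made.
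3. We develop three tools: a martingale form of Brouwer's theorem, a locality theorem for models of maximal entropy, and a simulation of protocols whose error does not grow with the number of rounds.

## 2 The Poisson Tree Concept

Let $\mathcal S$ be a $\sigma$-compact metric space of types and $\pi$ a measure that is finite on compact sets. Let $\kappa:\mathcal S^2\to[0,\infty)$ be symmetric and continuous, with
$$\xi(a):=\int\kappa(a,b)\,\pi(db)<\infty,\qquad 0<\int(1-e^{-\xi})\,d\pi<\infty .$$
In the *Poisson tree* $\mathbf T$, the types of the children of a type $a$ vertex form a Poisson process of intensity $\kappa(a,b)\pi(db)$. The root $o$ has its type drawn from $\pi$. As in graphex sampling, isolated vertices are discarded, so we condition the root to have a neighbor.

**Assumption 1.** The random finite typed graphs $G_n$ have sizes tending to infinity. For each radius, the empirical law of their typed balls converges weakly, in probability, to the law of the corresponding ball in $\mathbf T$.

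Give every vertex an independent uniform seed. A *local rule* is a measurable function of the rooted ball of some fixed radius, with its types and seeds. All vertices apply the same function.

## 3 Games on Poisson Trees

All proofs are in the appendix.

### 3.1 The Finite Game

The state space $\mathcal X$, the action space $\mathcal U$ and the horizon $T$ are finite. Initial states are i.i.d. Let $\mathbf n_{i,t}$ count the neighbors of agent $i$ in each state. Then
$$X_{i,t+1}\sim\mathsf P(\cdot\mid X_{i,t},u_{i,t},\mathbf n_{i,t}),\qquad J_i=\mathbb E\sum_{t<T}\mathsf r(X_{i,t},u_{i,t},\mathbf n_{i,t}).$$
The kernel $\mathsf P$ and the bounded reward $\mathsf r$ are arbitrary.

The strategy set $\Pi$ is the simplex of mixtures of deterministic policies $(t,X_{i,t})\mapsto u_{i,t}$. Every randomized Markov policy is equivalent to such a mixture, so all deviations considered by Fabian et al. (2024) are included.

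**Definition 1.** A profile $(x_i)\in\Pi^V$ is an *$(\varepsilon,p)$-equilibrium* if at least $(1-p)|V|$ agents cannot gain more than $\varepsilon$ by deviating.

### 3.2 The Limiting System

Let $\Pi$ now be any compact convex subset of a Euclidean space. A *local fixed point problem* of range $r_0$ assigns a point $F(\mathbf T,x)\in\Pi$ to each rooted typed tree and each $x\in\Pi^{\mathbf T}$. This point depends only on the $r_0$-ball, is invariant under isomorphisms, and is continuous in $x$.

**Theorem 1 (Local Brouwer theorem).** Let $\mathcal S$ be finite, let $\pi$ be a probability vector, and leave the root unconditioned. For every local fixed point problem and every $\varepsilon>0$, there is a $\Pi$-valued local rule whose output $x$ satisfies
$$\mathbb P\big(|x_o-F(\mathbf T,x)|>\varepsilon\big)\le\varepsilon .$$

### 3.3 Approximation for Finite Systems

**Theorem 2 (Approximate optimality).** For every Poisson tree, every game as above and all $\varepsilon,p>0$, there is a local rule with the following property. On every sequence satisfying Assumption 1, its output is an $(\varepsilon,p)$-equilibrium with probability tending to one.

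## 4 The Algorithm

The agents embed their network in a regular tree of large degree $2D$ and simulate the missing vertices. Independent vertex labels specify which edges are real. The agents start from a solution for *guessed* labels, and replace the guess by the true labels in $K$ small stages. The construction has five steps.

1. **A martingale.** On any finite graph, a martingale reaches an exact fixed point while its labels stay almost Gaussian. It destroys the variance of any observable only at a bounded rate (Proposition 1).
2. **No frozen information.** In the local limit, this gives an approximate solution whose tail field cannot predict the next stage of the labels (Proposition 2).
3. **Maximal entropy.** A finite model of maximal entropy for this limit has almost local conditional laws (Proposition 3).
4. **Resampling.** Resampling in that model is therefore almost a local protocol. By step 2, the errors made in feeding it the true labels are almost orthogonal and do not accumulate (Proposition 4).
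5. **Simulation.** An almost local protocol can be run locally if a few edges are given up (Proposition 5).

Several ideas are borrowed. Step 1 is inspired by the waist inequality of Gromov (2003), its complex-analytic martingale version by Klartag (2018), and the stochastic representation of curvature flow by Soner and Touzi (2003). It uses the shaken coefficients of Krylov (1999) and conservation of variance as in Chen and Eldan (2022). Martingale descriptions of stable algorithms for dense problems appear in Huang, Sellke and Sun (2026). The entropy in step 3 is the $f$-invariant of Bowen (2010), and the random erasures adapt the pinning argument of Montanari (2008).

## 5 Examples

**Bounded average degree.** Assumption 1 holds for Erdős–Rényi graphs $G(n,c/n)$, for sparse block models, and for Chung–Lu graphs with i.i.d. weights of finite mean, after isolated vertices are removed (Bollobás et al., 2007; van der Hofstad, 2024). The last class includes power laws of every exponent above two.

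**A graphex with a percolating periphery.** Take $W(\alpha,\beta)=(1+\alpha+\beta)^{-1-1/\sigma}$ with $0<\sigma<1$. It is Lipschitz and has marginal $\xi_W(\alpha)=\sigma(1+\alpha)^{-1/\sigma}$. By Cauchy–Schwarz it satisfies Assumption 1(c) of Fabian et al. (2024) with exponent $1+\sigma/2$.

Sample it up to time $\nu$ and use the types $a=\alpha\nu^{-\sigma}$. The neighbors of a type $a$ vertex form a Poisson process of intensity $(\nu^{-\sigma}+a+b)^{-1-1/\sigma}db$. The usual exploration from one and from two roots gives Assumption 1, with Lebesgue measure on $(0,\infty)$ and $\kappa(a,b)=(a+b)^{-1-1/\sigma}$. A typical agent thus has no core vertex within any fixed distance, and Theorem 2 applies.

**Games.** Theorem 2 covers the SIS, SIR and rumor spreading games of Fabian et al. (2024) for all parameters, as well as threshold and majority dynamics. Theorem 1 also covers graphical games whose payoffs depend on finitely many random types.

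## 6 Conclusion

On Poisson trees, the limiting system always supplies approximate equilibria for the finite game, and a bounded number of communication rounds computes them. The proof uses compactness and gives no explicit bound on that number. It produces one approximate equilibrium and does not describe all of them. We have not treated prescribed degrees, clustering, or networks in which a percolating periphery also interacts with hubs of diverging degree.

---

## A Overview

**Graphs and models.** Let $\Gamma$ be the free group on $D$ generators, with identity $o$ and balls $B_r$. The generators and their inverses are the $2D$ *ports*. A *graph* $G$ on $[N]$ is a $D$-tuple of permutations, which defines a right action $v\mapsto vw$ of $\Gamma$.

For $Y\in A^N$ with $A$ finite, the *view* of $v$ is $(Y_{vw})_{w\in\Gamma}$. The *empirical law* is the law of the view of a uniform vertex. We write $\varphi_v$ for a function $\varphi$ evaluated at the view of $v$, and
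$$|m|_N^2=N^{-1}\sum_v|m_v|^2,\qquad \|m\|^2=\mathbb E|m|_N^2 .$$
Expectations involving an unspecified vertex $v$ are averaged over $v$.

A *model* of an invariant law $\mu$ on $A^\Gamma$ is a sequence of random pairs $(G,Y)$, with $N\to\infty$, such that two things hold in probability. The empirical law tends to $\mu$, and for each $r$ all but $o(N)$ of the $r$-balls are trees. The *entropy* of a model is $\limsup N^{-1}(H(G,Y)-D\log N!)$. Let $f(\mu)$ be its supremum over models.

**Protocols.** A *protocol* is a finite list of steps, performed by all vertices simultaneously.

- In a *private step*, each vertex appends a symbol $W$ from a finite alphabet to its history $h$.
- In a *message step* with port $j$, each $v$ sends a fixed function of its history to $vj$. It appends the message $M$ that arrives through port $j^{-1}$.

The *transcript* $\tau_j$ lists the messages that passed through port $j$. It is a function of $h$. A *law of the protocol* is a law $\lambda$ on histories under which $\tau_j$ and $\tau_{j^{-1}}$ are identically distributed for each $j$. The empirical law $\hat\lambda$ of a run on a finite graph is an example. Put
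$$f(\lambda)=H(h)-\tfrac12\sum_jH(\tau_j),\qquad \mathrm{Def}_j=\sum_{M\text{ received through }j}I(M;h\mid\tau_j),$$
where in the *defect* $\mathrm{Def}_j$ the variables $h,\tau_j$ are taken just before $M$ arrives. By the chain rule, over any range of steps,
$$\text{the increment of }f(\lambda)\ =\sum_{\text{private steps}}H(W\mid h)-\sum_j\mathrm{Def}_j.\tag{1}$$

The *gathering protocol* draws $Y_v$ and then, for $i=0,\dots,r-1$, sends the view on $B_i$ through every port. Under $\mu$ its value is
$$f_r(\mu)=H(Y_{B_r})-\tfrac12\sum_jH(Y_{B_r\cap jB_r}).$$
The next lemma is essentially due to Bowen (2010).

**Lemma 1.**

(a) For any random run with private symbols $\mathbf W$, we have $H(G,\mathbf W)-D\log N!\le N\,\mathbb Ef(\hat\lambda)+O(\log N)$.

(b) If $f(\mu)>-\infty$, then $f(\mu)=\inf_rf_r(\mu)=\lim_rf_r(\mu)$, and the normalized entropies of some exchangeable model converge to $f(\mu)$. We call such a model *maximal*.

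*Proof.* (a) There are polynomially many values of $\hat\lambda$. Each admits at most $e^{NH(h)}$ assignments of histories. The permutation of a generator $j$ must match transcripts, which leaves $N!\,e^{-NH(\tau_j)+O(\log N)}$ choices.

(b) Part (a) gives $f\le f_r$. Conversely, approximate the law of $Y_{B_r}$ by a rational law with matching transcript marginals. Assign patterns uniformly with these frequencies, and choose the permutations uniformly among those that match transcripts. Let $Y_v$ be the center of the pattern of $v$. By induction on word length, the patterns are the views on $B_r$. The count in (a) is now exact up to $O(\log N)$, and short cycles are rare as in any configuration model. A diagonal sequence has entropy $\limsup_rf_r$. ∎

## B A Martingale Form of Brouwer's Theorem

Write $\mathbb R^n=\mathbb R^{n_0}\times(\mathbb R^N)^K$, with blocks $q^0,q^1,\dots,q^K$.

**Proposition 1.** Let $\Omega$ be finite and let $\Psi=(q,\rho):\mathbb R^n\to\mathbb R^n\times\mathcal P(\Omega)$ be Lipschitz. Suppose that $q(y)-y$ is bounded and that all entries of $\rho(y)$ are at least $p_0>0$. For every $\eta>0$ there is a continuous martingale $(q_t,\rho_t)_{t\le K}$, with $q_0=0$ and $\rho_0$ deterministic, that ends in $\Psi(\mathbb R^n)$ and satisfies:

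(a) during $[k-1,k]$ all blocks except $q^k$ are constant, and $d\langle q^k\rangle\preceq I\,dt$;

(b) $\mathbb E|q_K|^2\ge KN-2\eta\log|\Omega|$;

(c) $\mathrm{Var}_{\rho_t}(\varphi)\le e^{K/\eta}\,\mathbb E[\mathrm{Var}_{\rho_K}(\varphi)\mid\mathcal F_t]$ for all $\varphi:\Omega\to\mathbb R$.

*Proof.* We work in the affine hull of $\mathbb R^n\times\mathcal P(\Omega)$, with parameters $\delta\ll a\ll1\ll\beta$ and $1/\delta\in\mathbb N$. Constants $c$ do not depend on these parameters. Terms $O(\cdot)$ may depend on $a$.

Let $\chi$ be smooth and equal to $u\log u$ on $[p_0,1]$, with $\chi''$ positive and constant outside a compact set. During $[k-1,k]$ use the metric
$$g=|dq^k|^2+a^{-1}\sum_{l\ne k}|dq^l|^2+\eta\sum_{Y\in\Omega}\chi''(\rho(Y))\,d\rho(Y)^2 .$$
For an $n$-dimensional subspace $L$, let $C(z,L)$ be the covariance of the standard Gaussian on $L$ in the metric $g(z)$. Then $C\preceq g^{-1}$ and $\mathrm{tr}(gC)=n$.

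**A control problem.** In each of $K/\delta$ steps, a controller chooses $L$ and a shift $|e|\le a$. The state moves by $\sqrt\delta\,C(z+e,L)^{1/2}\zeta$, where $\zeta$ is a vector of independent signs. The terminal cost is $\min(1,\mathrm{dist}(z,\Psi(\mathbb R^n)))$. Let $V_i\in[0,1]$ be the value function at step $i$. For all $z$, $L$ and $|e|\le a$,
$$V_i(z-e)\le\mathbb E\,V_{i+1}\big(z-e+\sqrt\delta\,C(z,L)^{1/2}\zeta\big).$$
Let $\Phi_i$ be the mollification of $V_i$ at radius $a$, minus $a\sqrt{1+|q|^2}$. Its derivatives are bounded independently of $\delta$. Averaging over $e$ and using Taylor's formula gives
$$\Phi_i\le\Phi_{i+1}+\delta(Q_i+ca).\tag{2}$$
Here $Q_i$ is a smooth function within $a$ of the Lipschitz function $\frac12\min_L\mathrm{tr}(C(z,L)\nabla^2\Phi_{i+1})$. Its derivatives are also bounded independently of $\delta$.

**The value is small somewhere.** Start with the surface $z(y)=\Psi(y)$ and treat the steps $i$ in decreasing order. In step $i$, put $\Phi^s=\Phi_{i+1}+sQ_i$ for $0\le s\le\delta$, and move the surface along the bounded Lipschitz field $-\frac\beta2g^{-1}\nabla\Phi^s$.

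Let $J=\det(Dz^\top g\,Dz)^{1/2}$ be the area element. If $J=0$, it stays zero. Otherwise, with $L$ the tangent space,
$$\frac d{ds}\big(\beta\Phi^s(z)+\log J\big)=\beta Q_i-\frac{\beta^2}2|\nabla\Phi^s|^2_{g^{-1}}-\frac\beta2\mathrm{tr}\big(C(z,L)\nabla^2\Phi^s\big)+O(\beta|\nabla\Phi^s|).$$
The last term comes from derivatives of $g$, and the negative square absorbs it up to $O(1)$. So the right side is at most $c\beta a+O(1)$.

Initially $\Phi\le a-a|q|$ on the surface, and each of the $K$ changes of metric alters $\log J$ by $O(1)$. With (2), the final surface satisfies
$$\int e^{\beta\Phi_0(z(y))}J(y)\,dy\le e^{c\beta a+O(1)} .$$
Its $q$-component is at bounded distance from the identity, so it is onto by Brouwer's theorem. By the area formula, the integral of $J$ over $\{|q|\le a\}$ is at least the volume of a ball of radius $a$. Letting $\beta\to\infty$ gives $\inf_{|q|\le a}\Phi_0\le ca$. Hence $V_0(z_0)\le ca$ at some point $z_0$ with $|q|\le2a$.

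**The limit.** Run the optimal control from $z_0$ and let $a\to0$, with $\delta\to0$ fast enough. The steps are bounded by $c\sqrt\delta$, so the starting points are bounded and the martingales are tight with bounded moments. A limit is a continuous martingale that starts with $q=0$ and ends in the closed set $\Psi(\mathbb R^n)$. In particular, the entries of $\rho_t$ stay in $[p_0,1]$.

The bound $C\preceq g^{-1}$ gives (a). It also gives $d\langle\rho(\varphi)\rangle\le\eta^{-1}\mathrm{Var}_\rho(\varphi)\,dt$. Thus $e^{t/\eta}\mathrm{Var}_{\rho_t}(\varphi)$ is a submartingale, which is (c).

In the identity $\mathrm{tr}(gC)=n$, the inactive blocks contribute at most $n-N$. By Taylor's formula, the expected time integral of the $\rho$-contribution tends to $2\eta\,\mathbb E[H(\rho_0)-H(\rho_K)]\le2\eta\log|\Omega|$. This gives (b). ∎

## C A Solution Without Frozen Information

In Appendices C and E we fix the following data:

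- the degree parameter $D$ and a number $\varepsilon>0$;
- a step function $\vartheta$ from $\mathbb R$ to a finite set of labels, with finitely many jumps;
- a map $F(\vartheta,x)\in\Pi$ of the labels and strategies on $B_{r_0}$, continuous in $x$;
- a number $\delta_0\le\varepsilon/3$ such that moving each $x_w$ by at most $\delta_0$ changes $F$ by at most $\varepsilon/3$;
- a finite $\delta_0/2$-net $\mathcal N$ of $\Pi$, and $E_0=\log|\mathcal N|+1$.

Call $(\vartheta,x)$ *good* if $|x_o-F(\vartheta,x)|\le\varepsilon$.

Cut $\mathbb R$ into finitely many intervals of equal Gaussian measure. Let $[z]$ be the Gaussian mean of the interval containing $z$, and let $\mathcal Q$ be the set of these means. We use the alphabet $A=\mathcal N\times\mathcal Q^K$, with letters $(x,\omega^1,\dots,\omega^K)$, and write $\bar\omega=K^{-1/2}\sum_k\omega^k$.

In *stage $k$*, the coordinates $\omega^1,\dots,\omega^{k-1}$ are *pinned* and the others are *free*. Let $\mathcal G^k_w$ be generated by all coordinates on $\Gamma$ except the free ones at $w$. Let $\mathcal I_k$ be the intersection over $w$ of the completions of these $\sigma$-fields.

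Finally, $\mu^u$ is obtained from $\mu$ by *refreshing*: each letter is independently replaced by a uniform letter with probability $u$.

**Proposition 2.** For every $\varepsilon_1>0$ there are $K$, $\mathcal Q$ and an invariant law $\mu$ on $A^\Gamma$ such that:

(a) $(\vartheta(\bar\omega),x)$ is good with probability at least $1-\varepsilon_1$;

(b) for a standard Gaussian $Z$, $\|[Z]-Z\|_2\le\varepsilon_1/K$, and each $\omega^k_o$ can be coupled with $Z$ within the same distance;

(c) $f(\mu)\ge\log|A|-E_0$ and $H(Y_o\mid Y_{\Gamma\setminus o})\ge\log|A|-\varepsilon_1^2K$;

(d) $\|\mathbb E[\omega^k_o\mid\mathcal I_k]\|_2\le\varepsilon_1/K$ for all $k$;

(e) $f(\mu^u)\le f(\mu)+C_0u$ for some $C_0$ and all small $u$.

*Proof.* We choose, in this order, small $\delta_1,s_0>0$, an integer $K\ge E_0/(s_0\varepsilon_1^2)$, a fine set $\mathcal Q$, the rounding kernels below, and a small $\eta$. None of them depends on $N$.

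Let $\tilde F(z,x)\in\Pi$ be Lipschitz and within $\varepsilon/3$ of $F(\vartheta(z),x)$ whenever all $z_w$ are $\delta_1$-far from the jumps of $\vartheta$. Choose Lipschitz Markov kernels from $\Pi$ to $\mathcal N$ and from $\mathbb R$ to $\mathcal Q$, with entries bounded below. We require that, with probability very close to one, the first moves its input by at most $\delta_0$ and the second maps $Z$ to $[Z]$. Functions on $\Pi$ are extended to the ambient space by projection.

**The finite construction.** Fix a graph $G$. Apply Proposition 1 with $\Omega=A^N$, with $y=(x,q^1,\dots,q^K)$, and with
$$q^0_v=x_v-\tilde F_v(\bar q,x),\qquad \bar q=K^{-1/2}\textstyle\sum_{k\ge1}q^k.$$
Let $\rho(y)$ be the product law of the rounded values of all $x_v$ and $q^k_v$, $k\ge1$. Draw $Y$ from $\rho_K$. Since $q^0$ never moves, the terminal $x$ is an exact fixed point of $\tilde F$.

Represent each $q^k$ as $\int C^{1/2}d\mathbf B$ with $C\preceq I$ and a Brownian motion $\mathbf B$. Since $(I-C^{1/2})^2\preceq I-C$, there are independent standard Gaussians $Z_v^k$ with
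$$\textstyle\sum_k\|q^k_K-Z^k\|^2\le2\eta\log|A| .$$
Our choices therefore make $\mathbb P(\omega_v^k\ne[Z_v^k])$ and $\|\omega^k-q_K^k\|$ as small as we wish. This gives (a) and (b), on average over $v$ and with room to spare. Fano's inequality gives $H(Y)\ge N(\log|A|-E_0)$ for each $G$.

**The limit.** The law of $Y$ is $\rho_0$, and $\rho_K$ is a product measure. By Proposition 1(c) and the Efron–Stein inequality, the empirical average of any local function has variance $O(1/N)$.

Let $\rho^v$ be the factor of $\rho_K$ at $v$. The expected empirical law of $(\rho^v,Y_v)_v$ is a function of $G$ with values in a compact space. Along a subsequence, it therefore converges uniformly on sets of graphs that have probability $e^{-o(N)}$ and few short cycles. Take $G$ uniform on these sets. Then $(G,Y)$ is a model of some $\mu_*$, and $f(\mu_*)\ge\log|A|-E_0$.

Refreshing does not decrease entropy, so $s\mapsto f(\mu_*^s)$ is monotone. Let $s\in(s_0,2s_0)$ be a point of differentiability and put $\mu=\mu_*^s$. This gives (e) and the first part of (c). Parts (a) and (b) persist.

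For the second part of (c), let $h_N(t)$ be the conditional entropy of $Y_v$ given $G$ and the other letters, each erased with probability $t$. It is nondecreasing and at most $\log|A|$. Revealing the letters in random order gives $\int_0^1h_N=H(Y\mid G)/N$. Hence $\log|A|-h_N(s)\le E_0/s\le\varepsilon_1^2K$. Refreshed letters carry less information than erased ones, and refreshing $Y_v$ does not lower its conditional entropy. This proves (c).

**The tail.** Let $\varphi\in L^2(\mathcal I_k)$. In the limit, condition on the factors $\rho^w$, the set of refreshed sites and the pinned coordinates. The free coordinates are then independent across sites, and $\varphi$ depends on no single site. By Efron–Stein its conditional variance is zero. A local $\varphi'$ with $\|\varphi-\varphi'\|_2\le\gamma$ thus has expected conditional variance at most $\gamma^2$. In the finite model it is at most $\gamma^2+o(1)$.

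There, let $\mathcal H$ be generated by $G$, $\mathcal F_{k-1}$, the refreshed set and the pinned coordinates. The last two are independent of the future of the martingale given $G$ and $\mathcal F_{k-1}$, because $q^1,\dots,q^{k-1}$ no longer move. Average $\varphi'_v$ over the refreshed free coordinates and apply Proposition 1(c). This gives
$$\mathbb E\,\mathrm{Var}(\varphi'_v\mid\mathcal H)\le e^{K/\eta}(\gamma^2+o(1)).$$
Since $q^k$ is a martingale that is zero at time $k-1$, and uniform elements of $\mathcal Q$ have mean zero,
$$\|\mathbb E[\omega^k\mid\mathcal H]\|\le\varepsilon_1/K .$$
Let $N\to\infty$ and then $\gamma\to0$. We obtain $|\mathbb E[\omega_o^k\varphi]|\le(\varepsilon_1/K)\|\varphi\|_2$, which is (d). ∎

## D Maximal Models Have Local Conditional Laws

Give the vertices independent uniform times, and let $S_t$ be the set of vertices with time below $t$. In a model, let $m_v^t$ be the law of $Y_v$ given $G$, $S_t$ and the letters outside $S_t\cup\{v\}$. Put $h_N(t)=\mathbb EH(m^t_v)$. Revealing letters in decreasing order of time gives
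$$H(Y_{S_t}\mid G,S_t,Y_{S_t^c})=N\int_0^th_N(u)\,du,\tag{3}$$
and the same identity holds with other side information in place of $G$. The $h_N$ are nondecreasing, so along a subsequence they converge pointwise to some $h$.

**Proposition 3.** Suppose that $f(\mu)>-\infty$ and that $\mu$ satisfies Proposition 2(e). Then in a maximal model,
$$h(0+)=H_\mu(Y_o\mid Y_{\Gamma\setminus o}).$$

*Proof.* The inequality $\le$ follows by conditioning only on a large ball. We prove the converse. Write $X=(G,Y)$, with law $\nu_N$. Let $d(X,X')$ be the fraction of vertices whose letter or list of neighbors differs.

**First step: the erasures hardly matter.** Fix a small $t$ and put $\bar m(X)=\mathbb E[m^t\mid X]$. For $u<t$, the expected relative entropy of $m_v^u$ with respect to $m_v^t$ is $h_N(t)-h_N(u)$. Two independent copies of $S_t$ can likewise be compared with their union. By Pinsker's inequality,
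$$\limsup_N\|m^u-\bar m\|\le\delta\quad\text{for all }0<u\le t,\tag{4}$$
where $\delta=\delta(t)>0$ tends to zero with $t$.

**Second step: stability under edits.** Let $(X,X')$ be any couplings of $\nu_N$ with itself such that $d(X,X')\to0$ uniformly. We claim that
$$\limsup_N\|\bar m(X)-\bar m(X')\|\le2\delta .\tag{5}$$
Let $\Xi$ record the set of differing vertices and both letters at each of them, so that $H(\Xi)=o(N)$. Let $G^0$ consist of the edges with an endpoint outside this set. Let $G^*$ be a uniform completion of $G^0$, and let $\#$ be the number of completions.

The pair $(G^*,Y)$ is a model of $\mu$. Maximality gives $H(G^*,Y,\Xi)\le H(G,Y,\Xi)+o(N)$. Therefore
$$I(Y;G\mid G^0,\Xi)\le\mathbb E\log\#-H(G\mid G^0,\Xi,Y)=o(N).$$
So the left side of (3) changes by $o(N)$ when $G$ is replaced first by $(G,\Xi)$ and then by $(G^0,\Xi)$. Let $n^u$ be the conditional law with side information $(G^0,\Xi)$. By Pinsker's inequality, $\int_0^t\|m^u-n^u\|^2du\to0$. Outside the differing vertices, $n^u$ is the same for $X$ and $X'$. Now (4) gives (5).

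**Third step: a continuous version.** By (5), there is $\alpha>0$ such that $\|\bar m(X)-\bar m(X')\|\le3\delta$ for large $N$ and all couplings with $d\le\alpha$. Call a pair *bad* if $d\le\alpha$ and $|\bar m(X)-\bar m(X')|_N^2>\delta$.

Take a maximal symmetric measure on bad pairs whose marginal is at most $\nu_N$. Completing it to a coupling along the diagonal shows that its mass is at most $9\delta$. Every bad pair contains a point where the marginal equals $\nu_N$. Removing these points leaves a set of probability at least $1-9\delta$ with no bad pair.

On a maximal $\delta\alpha$-separated subset of this set,
$$|\bar m(X)-\bar m(X')|_N^2\le(2/\alpha)\,d(X,X').\tag{6}$$
The metric $\sqrt d$ embeds isometrically in a Hilbert space, so Kirszbraun's theorem extends this restriction to all configurations. Project the extension onto the simplices and average it over relabelings of $[N]$. The result $\tilde m$ is equivariant, satisfies (6) everywhere, and has $\|\tilde m-\bar m\|\le C\sqrt\delta$. Here and below, $C$ is an absolute constant.

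**Fourth step: locality.** Let $y_v$ be the view of $v$ on $B_r$. Let $\nu_N^r$ be obtained from $\nu_N$ by keeping $y$ and redrawing $G$ uniformly among the graphs that match the gathering transcripts. By the count in Lemma 1,
$$\mathrm{KL}(\nu_N\|\nu_N^r)=H(\nu_N^r)-H(\nu_N)\le N\big(f_r(\mu)-f(\mu)+o(1)\big).\tag{7}$$
Define $\Delta=\min_\varphi|\tilde m-\varphi|_N$, where $\varphi$ ranges over the simplex-valued functions of the rooted $b$-ball of $(G,y)$. We claim that $\mathbb E\Delta^2\le C\delta+o(1)$ under $\nu_N^r$, for a radius $b$ that does not depend on $r$.

Put $\ell=\lceil2D/(\alpha\delta)\rceil$, and color the edges independently with $4D\ell$ equally likely colors. Condition on $y$ and on the colors at all ports. The color classes of $G$ are then independent matchings. Resampling one class affects only its endpoints, so by (6) the sum of their influences on $\tilde m$ is at most $2D/\alpha$. In the Hoeffding decomposition, the terms of degree above $\ell$ therefore have squared norm at most $\delta$.

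The remaining part is a linear combination of conditional expectations given at most $\ell$ color classes. Suppose that two vertices have isomorphic rooted marked components in those classes. Then an automorphism of the conditioning data maps one to the other, and by equivariance the conditional expectation is equal at both.

These components are subcritical percolation clusters. Hence, for some $b=b(D,\ell,\delta)$, all the components of a vertex lie strictly inside its $b$-ball with probability at least $1-\delta$. So $\tilde m$ is within $C\sqrt\delta$ of a function of the colored $b$-ball, where the function may depend on the realization.

That function can be taken from a finite net independent of $N$. For each element $\varphi$ of the net, $|\tilde m-\varphi|_N^2$ concentrates around its mean over the colors. By Jensen's inequality, averaging $\varphi$ over the colors does not increase that mean. This proves the claim.

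Given $y$, the law $\nu^r_N$ is a product of uniform bijections. Expose their $DN$ values one at a time. A function that is $1$-Lipschitz for $Nd$ then has martingale differences at most $4$. Azuma's inequality, the entropy inequality and Kantorovich duality give a coupling of $\nu_N$ and $\nu_N^r$ with the same $y$ and
$$\mathbb E\,d\le\sqrt{32D\,\mathrm{KL}(\nu_N\|\nu_N^r)/N}.$$
For fixed $y$, the statistic $\Delta$ changes by at most a constant times $\sqrt d$, and this constant does not depend on $r$. By (7) we can fix $r$ so large that $\mathbb E\Delta^2\le C\delta+o(1)$ also under $\nu_N$.

We have found a random rule $\varphi$, taking finitely many values independent of $N$ and depending on the $(r+b)$-ball of $X$, such that
$$\limsup_N\|m^u-\varphi\|^2\le C\delta\quad\text{for all }0<u\le t.\tag{8}$$
It remains to remove the dependence of $\varphi_v$ on $Y_v$ itself.

**Fifth step: full support.** Let $t'\le t$. Refresh each site of $S_{t'}$ with probability $\theta\le1/2$, which produces a model of $\mu^{\theta t'}$. Write $m_\theta=(1-\theta)m+\theta/|A|$. The chain rule, maximality and Proposition 2(e) give
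$$\int_0^{t'}\mathbb E\big[H((m^u_v)_\theta)-H(m_v^u)\big]du\le C_0\theta t'+o(1).$$
The difference of entropies is nonnegative. If $\min m\le\theta$, concavity in $\theta$ shows that it is at least
$$\theta\Big(|A|^{-1}\log\tfrac1{2\theta}-\log(2|A|)\Big).$$
So, on average over $u\in(0,t')$, we have $\mathbb P(\min m_v^u\le\theta)\le\gamma(\theta)+o(1)$. Here $\gamma(\theta)\to0$ as $\theta\to0$, and $\gamma$ does not depend on $t$ or $t'$.

**Sixth step: conclusion.** Add the random rule $\varphi$ to the conditioning, and call the new conditional law $\hat m^u$. The rule has bounded entropy, so $\int_0^{t'}\|\hat m^u-m^u\|^2du\to0$ by (3).

Fix a letter $a$, and let $\varphi_v^a$ be the value of the rule after $Y_v$ is replaced by $a$. Except with probability at most $t'|B_{r+b}|$, the conditioning determines $\varphi^a_v$. Restricting (8) to the event $Y_v=a$ gives, on average over $u\in(0,t')$,
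$$\mathbb E\big[\hat m_v^u(a)\,|\varphi_v^a-\hat m_v^u|^2\big]\le C\delta+2t'|B_{r+b}|+o(1).$$
Choose $\theta$ small, then $t$ small, and then $t'$ small. By the fifth step, $\|\varphi^a-\hat m^u\|$ becomes arbitrarily small on average over $u$.

Hence the entropy of $Y_v$, given the rule and its punctured ball, is at most $h(t')$ plus an arbitrarily small error. The empirical law tends to $\mu$ in probability, so that entropy is at least $H_\mu(Y_o\mid Y_{\Gamma\setminus o})-o(1)$. ∎

## E A Protocol That Tracks the Labels

**Proposition 4.** For every $\varepsilon_2>0$ there is a protocol with two phases, and a law $\lambda$ of it, such that:

(a) the total defect is at most $E_0$ in phase one and at most $\varepsilon_2$ in phase two;

(b) phase two starts with a private symbol $U\in\mathcal Q^K$ that is uniform and independent of the history, and the laws of $\vartheta(\bar U)$ and $\vartheta(Z)$ are within $\varepsilon_2$ in total variation;

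(c) the protocol ends by gathering the inputs and final strategies $(U_w,x_w)_{w\in B_{r_0}}$. The recorded $U_w$ are independent, and $(\vartheta(\bar U),x)$ is good with probability at least $1-\varepsilon_2$.

*Proof.* Take $\mu$ from Proposition 2 with $\varepsilon_1$ small, and a maximal model $(G,Y)$ of it. We then choose a large running time $\Lambda$, large radii $r$ and $R$, and a small $t$. Finally we let $N\to\infty$.

**The dynamics.** Each stage $k=1,\dots,K$ has $n=\lceil\Lambda/t\rceil$ updates. An update draws a set $S$ of density $t$. It resamples the free coordinates on $S$ from their conditional law in the model, given the $\sigma$-field $\mathcal G_S$ generated by $G$, $S$ and all other coordinates. The law of $(G,Y)$ is preserved. The transition operator $P_k$ is an average of orthogonal projections.

We draw the sites of $S$ one after another, and write $m'_v$ for the conditional law used at $v$. Let $c^k_R$ be the $\mu$-law of the free coordinates at $o$, given the other coordinates on $B_R$. Then
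$$\lim_{R\to\infty}\limsup_{t\to0}\limsup_N\ \mathbb E\big[\,|m'_v-(c_R^k)_v|\ \big|\ v\in S\big]=0.\tag{9}$$
To see this, note that the sum of the expected entropies $H(m'_v)$ equals
$$H(Y_S\mid G,S,Y_{S^c})-H(\text{pinned}_S\mid G,S,Y_{S^c}).$$
Apply Proposition 3 to the first term, and subadditivity and conditioning on large balls to the second. The difference is at least $tN(H_\mu(\text{free}_o\mid\mathcal G_o^k)-o(1))$. When $v$ is the only site of $S$ in its $R$-ball, conditioning only on that ball gives $c_R^k$ up to $o(1)$. The expected entropy of $c_R^k$ tends to the same value as $R\to\infty$. Pinsker's inequality gives (9).

Draw independent uniform inputs $U_v\in\mathcal Q^K$ and the entire schedule of sets $S$ in advance. At the *last* update of $v$ in stage $k$, sample from $m'_v$ using the standard maximal coupling of the new $\omega_v^k$ with $U_v^k$. Each $U_v^k$ is used only once, so the law of the dynamics is unchanged.

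**Mixing.** For local $\varphi$, define
$$\|\varphi\|_*=\limsup_{\Lambda\to\infty}\limsup_{t\to0}\limsup_N\|(P_k^n\varphi_v)_v\| .$$
This seminorm is at most $\|\varphi\|_2$, so it extends to $L^2(\mu)$.

Put $\psi_v=P_k^{2n}\varphi_v$. Since $0\preceq P_k\preceq I$,
$$\mathbb E\,\mathrm{Var}(\psi_v\mid\mathcal G_S)=\langle\psi_v,(I-P_k)\psi_v\rangle\le\|\varphi_v\|_2^2/n .$$
Fix $w\in\Gamma$ and condition on $vw\in S$. This multiplies the bound by at most $1/t$. Under this conditioning, Cauchy–Schwarz gives
$$\|P_k^n\varphi_v\|_2^2=\langle\psi_v,\varphi_v\rangle\le\|\varphi_v\|_2\,\|\mathbb E[\varphi_v\mid\mathcal G_S]\|_2+\|\varphi_v\|_2^2/\sqrt\Lambda .$$
By (9) and Jensen's inequality, $\|\varphi\|_*^2\le\|\varphi\|_2\,\|\mathbb E_\mu[\varphi\mid\mathcal G_w^k]\|_2$.

The seminorm thus vanishes on each $L^2(\mathcal G^k_w)^\perp$. The closed span of these spaces is $L^2(\mathcal I_k)^\perp$. By Proposition 2(d), our choices can ensure
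$$\|P_k^n\omega^k\|\le2\varepsilon_1/K.\tag{10}$$

**Tracking.** Let $e^k=\omega^k-U^k$ at the end of stage $k$. It does not change afterwards. By Proposition 2(c),
$$\sum_k\Big(\log|\mathcal Q|-H_\mu(\omega_o^k\mid\omega_o^1,\dots,\omega_o^{k-1},Y_{\Gamma\setminus o})\Big)\le\varepsilon_1^2K .$$
A site receives no update in a stage with probability at most $e^{-\Lambda}$. With (9) and Pinsker's inequality, the average over $k$ of $\mathbb P(e_v^k\ne0)$ is at most $2\varepsilon_1$. Proposition 2(b) then gives $K^{-1}\sum_k\|e^k\|^2\le C\sqrt{\varepsilon_1}$.

For $l<k$, the error $e^l$ is determined before stage $k$, and $U^k$ is centered and independent of it. So (10) gives $|\mathbb E\,e_v^le_v^k|\le C\varepsilon_1/K$. Therefore
$$\|\bar\omega-\bar U\|^2\le C\sqrt{\varepsilon_1}.$$
Also, $\bar U_v$ is within $\varepsilon_1$ of a standard Gaussian in $L^2$. Thus $\mathbb P(\vartheta(\bar\omega_v)\ne\vartheta(\bar U_v))\to0$ as $\varepsilon_1\to0$. By stationarity and Proposition 2(a), the expected fraction of vertices whose final view of $(\vartheta(\bar U),x)$ is not good is at most $\varepsilon_2/4$.

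**The defect.** Phase one is the gathering protocol of radius $r$ for the initial $Y$. By (1), its defect tends to $H(Y_o)-f_r(\mu)\le E_0$.

The private symbols of phase two are $U_v$, the schedule of $v$, and the result of each update, which is blank if $v\notin S$. After each private step, the vertices gather all private symbols within distance $R\ge r_0$.

We apply (1), Lemma 1(a) and the concavity of conditional entropy. The expected phase two defect of $\hat\lambda$ is at most
$$f_r(\mu)-f(\mu)+o(1)+\sum_{\text{private steps}}\Big(H(W_v\mid h_v)-\tfrac1NH\big((W_v)_v\mid G,\text{all earlier symbols}\big)\Big),$$
where $v$ is uniform in the first entropy.

The inputs and the schedule contribute nothing. In an update, the conditional law of $W_v$ given all earlier symbols and the earlier sites of $S$ is a continuous function of $m'_v$, specified by $U_v$ and the schedule of $v$. By (9), it is close on average to the same function of $(c_R^k)_v$, which $h_v$ determines. By continuity of entropy, the update contributes at most $t$ times a quantity that vanishes in the limit (9).

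There are $K\lceil\Lambda/t\rceil$ updates, and $K,\Lambda$ were fixed before $R$ and $t$. So the expected defect is at most $\varepsilon_2/4$.

By Markov's inequality, with probability at least $1/2$ both the defect and the fraction of views that are not good are at most $\varepsilon_2$. The independence statements in (b) and (c) hold asymptotically by the law of large numbers. Let $\lambda$ be a limit of the empirical laws of runs with all these properties. ∎

## F Local Simulation of Protocols

**Proposition 5.** Let $\lambda$ be a law of a protocol. There is a local algorithm on the Cayley tree of $\Gamma$ with the following properties.

(a) Every vertex builds a history with law exactly $\lambda$. It draws each private symbol from $\lambda(\cdot\mid h)$ using fresh randomness.

(b) Each port starts *live* and may die. If both ports of an edge are live, the histories of its endpoints have the same transcript on it.

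(c) Port $j$ dies during a given range of steps with probability at most $4\sqrt{\mathrm{Def}_j}$, where the defect is taken over that range.

*Proof.* Besides its history $h$, a vertex stores the transcript $\tilde\tau_j$ actually exchanged through each port. On live ports, $\tilde\tau_j=\tau_j$. We maintain three invariants by induction on the steps:

- $h$ has law $\lambda$;
- given $h$, the ports are live independently, with probabilities $p_j(h)$;
- $\tilde\tau_j$ has the $\lambda$-law of $\tau_j$.

Private steps preserve all three.

**Sending.** Through a live port, send the message prescribed by $h$. Through a dead port with $\tilde\tau_j=\tau$, send $M$ with probability proportional to
$$\lambda(\tau,M)-\mathbb P(j\text{ live},\ \tau_j=\tau,\ h\text{ prescribes }M).$$
This is nonnegative because $h$ has law $\lambda$. Its sum over $M$ is $\mathbb P(j\text{ dead},\tilde\tau_j=\tau)$. So the message has law $\lambda(\cdot\mid\tilde\tau_j)$ given the transcript.

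The event that an edge has a given transcript is the intersection of one event on each side of the edge. The two sides are therefore conditionally independent given the transcript. Hence the message has the same law given everything on the receiver's side.

**Receiving.** For a message $M$ arriving through port $j$, put $L(M)=\lambda(M\mid h)/\lambda(M\mid\tau_j)$. If the port is live, append $M$ to $h$ with probability $\min(1,L(M)/p_j)$, and otherwise let the port die. If the port is now dead, append instead a symbol $M'$ drawn with probability proportional to
$$\big(\lambda(M'\mid h)-p_j\lambda(M'\mid\tau_j)\big)_+ .$$
The appended symbol has law $\lambda(\cdot\mid h)$. The new probability of being live is $\min(1,p_j/L)$, with $L$ evaluated at the appended symbol. The status of other ports was not used, so the invariants persist.

**The probability of dying.** Let $R_i$ be the product of the first $i$ ratios $L$ for port $j$ in the given range, with $R_0=1$. The recursion gives
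$$p_{\rm end}\ge p_{\rm start}\min_iR_i/R_{\rm end}.$$
The port therefore dies with probability
$$\mathbb E(p_{\rm start}-p_{\rm end})\le\mathbb E\log R_{\rm end}+\mathbb E\max_i\log(1/R_i).$$
Under $\lambda$, the process $1/R_i$ is a supermartingale, and $\log R_i$ is a submartingale with final mean $\mathrm{Def}_j$. So the nonnegative quantity $1/R-1+\log R$ has mean at most $\mathrm{Def}_j$ at every stopping time. This gives
$$\mathbb P\big(\max_i\log(1/R_i)\ge y\big)\le2\,\mathrm{Def}_j/y^2.$$
The probability of dying is at most $\min(1,\mathrm{Def}_j+\sqrt{8\,\mathrm{Def}_j})\le4\sqrt{\mathrm{Def}_j}$. ∎

## G Proof of Theorem 1

Choose $n$ such that the $r_0$-ball of $\mathbf T$ has more than $n$ vertices with probability at most $\varepsilon/4$. Redefine $F$ to be constant on such balls. Only finitely many typed balls remain, so we can fix $\delta_0$, $\mathcal N$ and $E_0$ as in Appendix C *before choosing $D$*.

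**Percolation on $\Gamma$.** Give each $w\in\Gamma$ an independent label. It consists of a type $a\sim\pi$ and, for each generator $j$ and type $b$, an independent bit with mean
$$\frac{\kappa(a,b)}{2D}\,e^{-(\xi(a)+\xi(b))/2D}.$$
The edge from $w$ to $wj$ is *open* if the bit of $w$ for $j$ and the type of $wj$ equals one. Write the label as $\vartheta(Z)$ for a step function $\vartheta$. Let $F(\vartheta,x)$ be the value of $F$ on the open cluster of $o$.

**Embedding.** Give each edge of $\mathbf T$ a uniform orientation and a uniform generator, so that it occupies one port at each end. Keep the edge if it is alone in both ports. The probability that an edge of the $r_0$-ball is dropped tends to zero as $D\to\infty$.

By Poisson splitting, the kept cluster has exactly the law of the open cluster. Given the open cluster and its types, the remaining bits and the branches behind closed ports are independent across cluster vertices. Each real vertex samples its own part from this conditional law and simulates it. In this way any local algorithm on $\Gamma$ with i.i.d. labels becomes a local rule on $\mathbf T$.

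**The rule.** Take the protocol of Proposition 4. Each vertex of $\Gamma$ draws a uniform $U_w$, coupled with its label so that the label equals $\vartheta(\bar U_w)$ except with probability $\varepsilon_2$. Run the algorithm of Proposition 5, using $U_w$ as the first private symbol of phase two. This is allowed by Proposition 4(b). Each vertex outputs its own final strategy.

**The error.** Let $\mathfrak B$ be the open $r_0$-ball of $o$ for the labels $\vartheta(\bar U_w)$. Let $\mathfrak B'$ be the open ball for the labels recorded in the history of $o$. The two balls have the same law. Let $p_1$ be the probability that some edge of $\mathfrak B$ has a dead port.

Deaths in phase one are independent of the labels. Their probability, averaged over the $2D$ ports, is at most $4\sqrt{E_0/2D}$. A given path of length $l$ is open for the true labels with probability at most $(\max\kappa/2D)^l$. Summing over paths, and using a union bound over $B_{r_0}$ for phase two and for mismatched labels, we get
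$$p_1\le C_1\sqrt{E_0/D}+C_2\sqrt{\varepsilon_2}.$$
Here $C_1$ does not depend on $D$, while $C_2$ may.

Outside this event, the records of $o$ are correct on $\mathfrak B$, and $\mathfrak B\subseteq\mathfrak B'$. Comparing the equal means of $\min(|\mathfrak B|,n+1)$ and $\min(|\mathfrak B'|,n+1)$ gives
$$\mathbb P(\mathfrak B\subsetneq\mathfrak B',\ |\mathfrak B|\le n)\le(n+1)p_1.$$
If the balls agree, the records are correct on them and the recorded view is good, then $|x_o-F|\le\varepsilon$ on the open cluster. Choose $D$ large and then $\varepsilon_2$ small. The total probability of failure is then at most $\varepsilon$. ∎

## H Proof of Theorem 2

The payoff of each deterministic policy of an agent depends only on the ball of radius $r_0=T+1$. It is multilinear in the strategies of the other agents in that ball. Let $F$ be the softmax of these payoffs, at a temperature so low that its regret is at most $\varepsilon/4$. This is a local fixed point problem. For some $\delta>0$, the bound $|x_o-F|\le\delta$ implies regret at most $\varepsilon/2$.

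Take a large compact set $\mathcal S_0\subseteq\mathcal S$ and a fine finite partition of it. Let $\kappa'$ be the infimum of $\kappa$ on each product of cells, and zero outside $\mathcal S_0^2$. Keep each edge of $\mathbf T$ independently with probability $\kappa'/\kappa$. The $r_0$-ball is almost surely finite and $\kappa$ is continuous. So we can arrange that all edges of this ball are kept with probability at least $1-p/4$.

For an unconditioned root with type drawn from $\pi$ on $\mathcal S_0$, the kept cluster is a Poisson tree with finitely many types. On $\mathcal S_0$, the conditioned law has bounded density with respect to this one. Apply Theorem 1 to the kept clusters with sufficiently high accuracy, and give the vertices with types outside $\mathcal S_0$ a fixed strategy. This local rule has regret at most $\varepsilon/2$ at the root of $\mathbf T$ with probability at least $1-p/2$.

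Approximate the rule in probability by a continuous $\Pi$-valued function of the marked ball. Since $\kappa$ is symmetric, $\mathbf T$ is unimodular, so the approximation holds at all vertices of the $r_0$-ball simultaneously. The regret of the new rule is a continuous local function, and it is at least $\varepsilon$ with probability less than $p$.

Assumption 1 remains valid after i.i.d. seeds are added. By the portmanteau theorem, the fraction of agents in $G_n$ with regret at least $\varepsilon$ is at most $p$ with probability tending to one. ∎
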